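# A Risk Floor for Dense Precision Matrix Estimation in Gaussian Factor Models with Unknown Temporal Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Caner, Capponi, Daniele and Stojnic (2025) estimate the precision matrix of a $K$-factor model from $n$ independent observations on $p$ outcomes. For $p>n$, their ridgeless coefficients keep the same distribution when Gaussian factors and errors share an arbitrary covariance matrix over time. We determine how well any estimator can do in this larger model. For equal error variances, unrestricted loadings and a covariance-weighted row loss, we find the minimax risk exactly whenever $\min(n,p-1)\ge K+2$. It is attained by a weighted sum of ridgeless estimators on nested subsamples. If $K=o(\min(n,p))$, it is asymptotic to

$$\frac Kn+\sqrt{\frac Kp}\,\arctan\frac{n}{\sqrt{Kp}},$$

which exceeds $\frac\pi2\sqrt{K/p}$ for every $n$. When the temporal covariance has effective rank at least $\nu$, with $CK\le\nu\le\min(n,p/C)$, principal components are rate optimal exactly when $\nu\gtrsim\min(n,\sqrt{Kp})$. For fixed $K$, bounded loadings and stated ranges of factor strength, we also allow unequal variances. There we obtain the same sharp constant for the prediction risk of the worst row, and the minimax rate for the maximum Euclidean row error.

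**Keywords:** Interpolation, Factor Models, Precision Matrix, Minimax Risk, Matrix Normal Distribution

## 1. Introduction

A row of the precision matrix $\Theta=\Sigma^{-1}$ describes the best linear hedge of one outcome by the others. Caner, Capponi, Daniele and Stojnic (2025), henceforth CCDS, estimate these rows in a latent factor model without sparsity. They prove upper bounds for principal component regression (PCR) and ridgeless regression (RRE). They leave open which is preferable (Remark 3 after their Corollary 6) and how to drop independence over time (their Appendix E.1).

The two questions are connected. When $p>n$, the ridgeless coefficients depend on the data matrix $Y$ only through its null space, which is unchanged when $Y$ is multiplied on the left by an invertible matrix. The coefficient bound in Corollary 3 of CCDS therefore survives any temporal covariance that factors and errors have in common. We ask how much can be gained by an estimator that keeps this robustness.

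There are three contributions. First, for equal error variances and a covariance-weighted loss, we solve the minimax problem in finite samples. The solution combines ridgeless estimators, and its risk has a floor of order $\sqrt{K/p}$ that more observations cannot remove. Second, in the same setting we identify the strength of dependence at which principal components stop being rate optimal. Third, for fixed $K$, bounded loadings and suitable factor strength, we treat unequal variances and individual rows. Here the diagonal of $\Theta$ is estimated from the lengths of the interpolating coefficient vectors.

The results concern Gaussian data with one temporal covariance shared by all series. The lower bounds allow this matrix to be nonstationary. We do not claim that the floor persists under stationarity.

**Previous Literature:** Bing et al. (2021) and Bunea et al. (2022) bound the prediction risk of interpolation in factor regression with independent data. Their bounds, like that of CCDS, contain a term of order $n/p$, which our estimator avoids. Chang et al. (2026) use the null space of the data to build portfolios. Donoho et al. (2018) find asymptotically optimal eigenvalue shrinkage for spiked covariances with independent data.

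Stojnic (2024) and Atanasov et al. (2024) compute ridge and ridgeless risks with correlated samples, and the insensitivity of interpolation to such correlation is known from that literature. Onatski and Wang (2021) show that persistence can produce spurious principal components. Efron (2009) and Hoff (2016) study the confounding of row and column covariances, and Hoff shows that a span of the data is a maximal invariant. Zhou (2014) estimates both covariances under sparsity. None of these papers gives a minimax bound for the present problem.

Our reduction to Gram–Schmidt vectors is an instance of the Hunt–Stein principle (Kiefer, 1957). Its use with triangular matrices goes back to James and Stein (1961); see also Gerard and Hoff (2015) and Maruyama and Strawderman (2018). We also use the two representations of the matrix $t$ distribution due to Dickey (1967). Both tools are proved below in the form needed.

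Section 2 gives the model, Section 3 the estimators and Section 4 the results. Section 5 concludes. All proofs are in the Appendix.

## 2. Model and Assumptions

We observe the $n\times p$ matrix

$$Y=FA'+U,$$

where $F$ is $n\times K$, $K\ge1$, and $A$ is $p\times K$ with rows $a_j'$. The factor covariance is absorbed into $A$.

**Assumption 1.** The columns of $F$ and $U$ are mutually independent. Each column of $F$ is $N(0,T)$ and column $j$ of $U$ is $N(0,d_jT)$. The $n\times n$ matrix $T$ is positive definite and unknown.

Put $D=\operatorname{diag}(d_j)$ and $\Sigma=AA'+D$. Then $Y=MY^0$, where $M$ is the lower triangular Cholesky factor of $T$ and $Y^0$ has independent $N(0,\Sigma)$ rows. Independent sampling is the case $T=I$.

Each of the next two assumptions fixes the scale of $\Sigma$. The first imposes no signal condition.

**Assumption 2 (class $\mathcal S_K$).** $D=I$, and $A$ is an arbitrary $p\times K$ matrix.

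The second corresponds to the conditions of CCDS.

**Assumption 3 (class $\mathcal F(\xi)$).** For fixed $K$, $B>0$ and $\Gamma>1$,

$$\Gamma^{-1}\le d_j\le\Gamma,\qquad \operatorname{tr}D=p,\qquad \|A\|_\infty\le B,\qquad \lambda_K(A'A)\ge\xi .$$

For large $\xi$, the signal-to-noise ratio $\bar\xi$ of CCDS is within constant factors of $\lambda_K(A'A)$.

Write $\|v\|_\Sigma^2=v'\Sigma v$, and let $\Theta_j'$ be row $j$ of $\Theta$. Our main loss is

$$L(\hat\Theta,\Sigma)=\frac1p\sum_{j=1}^p\|\hat\Theta_j-\Theta_j\|_\Sigma^2 .$$

It is the average variance of the difference between the estimated and the ideal hedge. Let $\alpha_j^*$ be the population coefficient of outcome $j$ on the others, and let $\tau_j^2=1/\Theta_{jj}$. The relative excess prediction risk in row $j$ is

$$\mathcal E_j(\alpha)=(\alpha-\alpha_j^*)'\Sigma_{-j,-j}(\alpha-\alpha_j^*)/\tau_j^2 .$$

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry. $Z^+$ is the Moore–Penrose inverse. $Y_m,F_m,U_m$ consist of the first $m$ rows. Column $j$ of $Y_m$ is $y_{m,j}$, the remaining columns form $Y_{m,-j}$, and likewise for $U_m$. The constants $c,C>0$ are absolute under Assumption 2 and may depend on $K,B,\Gamma$ under Assumption 3. Finally,

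$$N=\min(n,p-1),\qquad \bar N=\min(n,\lfloor p/2\rfloor),\qquad x=\frac n{\sqrt{Kp}},\qquad r_{n,p}=\sqrt{\frac Kp}\Big(\frac1x+\arctan x\Big).$$

## 3. Nested Ridgeless Estimators

For $m\le N$, let $\hat\alpha_j^{(m)}=Y_{m,-j}^+y_{m,j}$ be the ridgeless coefficient from the first $m$ observations. Let $w_j^{(m)}\in\mathbb R^p$ have entry $1$ in position $j$ and entries $-\hat\alpha_j^{(m)}$ elsewhere. Let $q_1,q_2,\dots$ be the Gram–Schmidt orthonormalization of the rows of $Y$. Then $Q_m=I-\sum_{t\le m}q_tq_t'$ projects onto the null space of $Y_m$.

**Lemma 1.** Under Assumption 1, almost surely for $m\le N$:

(i) $Q_me_j=w_j^{(m)}/(1+\|\hat\alpha_j^{(m)}\|^2)$.

(ii) $q_m$, $Q_m$ and $\hat\alpha_j^{(m)}$ are the same for $Y$ and $Y^0$.

So for $p>n$, the ridgeless precision estimator of CCDS is $Q_n$ with rescaled rows. We combine such projections over sample sizes.

**Definition 1.** For weights $0=\gamma_1\le\dots\le\gamma_{N+1}=\dots=\gamma_p$, set

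$$\hat\Theta(\gamma)=\sum_{m=1}^N(\gamma_{m+1}-\gamma_m)Q_m .$$

With unequal variances, we also reweight the norm that the interpolator minimizes.

**Definition 2.** Fix $j$. For $k\ne j$, let $s_k$ be the squared length of the ridgeless coefficient of outcome $k$ on all outcomes except $j$ and $k$, computed from the first $\bar N$ observations. If $\max_ks_k>2\Gamma^2\min_ks_k$, reset all $s_k$ to $1$. Let

$$\tilde\alpha_j^{(m)}=\arg\min\Big\{\sum_{k\ne j}s_k\alpha_k^2:\ Y_{m,-j}\alpha=y_{m,j}\Big\},\qquad \tilde\alpha_j=\sum_{m=1}^{\bar N}(\gamma_{m+1}-\gamma_m)\tilde\alpha_j^{(m)} .$$

Here $\gamma_t=0$ for $t\le K+10$, $\gamma_t=t^2/(t^2+Kp)$ for $K+10<t\le\bar N$, and $\gamma_t=1$ for $t>\bar N$.

The distributions of both estimators are free of $T$.

## 4. Minimax Risk

### 4.1 The Exact Risk

For $K+3\le t\le p$, define

$$b_t=\frac{K(p-K-1)}{(t-K-1)(t-K-2)}\quad(t\le N),\qquad b_t=\frac K{N-K-1}\quad(t>N).$$

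Let $\rho_*$ maximize over $[0,1]$ the concave function

$$\Phi(\rho)=K+2-\rho K+\sum_{t=K+3}^p\frac{\rho b_t}{1+\rho b_t}.$$

**Theorem 1.** Under Assumptions 1 and 2, if $N\ge K+2$, then

$$\inf_{\hat\Theta}\ \sup_{\Sigma\in\mathcal S_K,\ T}E\,L(\hat\Theta,\Sigma)=\frac{\Phi(\rho_*)}p .$$

The infimum is over all estimators. It is attained by $\hat\Theta(\gamma)$ with $\gamma_t=0$ for $t\le K+2$ and $\gamma_t=1/(1+\rho_*b_t)$ otherwise.

**Corollary 1.** If also $K/n\to0$ and $K/p\to0$, the minimax risk is $(1+o(1))\,r_{n,p}$.

Remarks.

1. **The floor.** The function $1/x+\arctan x$ decreases to $\pi/2$. Observations beyond the first $\sqrt{Kp}$ therefore improve only the constant.

2. **Least favourable models.** The prior puts mass $\rho_*$ on $K$ very strong factors in a uniformly random subspace, and the remaining mass on $\Sigma=I$.

### 4.2 Principal Components or Interpolation

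We now limit the strength of the dependence. For an integer $\nu$, let

$$\mathcal T_\nu=\{T:\operatorname{tr}T\ge\nu\|T\|\}.$$

The number $\nu$ acts as an effective sample size, and $\nu=n$ means independent sampling. Let $\hat P$ project onto the top $K$ right singular vectors of $Y$.

**Theorem 2.** Under Assumptions 1 and 2, there is an absolute constant $C$ such that the following hold for $CK\le\nu\le\min(n,p/C)$.

(i) The minimax risk satisfies

$$\inf_{\hat\Theta}\ \sup_{\Sigma\in\mathcal S_K,\ T\in\mathcal T_\nu}E\,L(\hat\Theta,\Sigma)\asymp\frac Kn+\min\Big(\frac K\nu,\sqrt{\frac Kp}\Big).$$

The lower bound holds even if $F$ is observed.

(ii) The maximal risk of $I-\hat P$ over the same class is of order $K/\nu$.

Remarks.

1. **The transition.** Principal components are rate optimal exactly when $\nu\gtrsim\min(n,\sqrt{Kp})$. Far below this level, nested interpolation is better by an unbounded factor.

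2. **Other estimators.** The lower bound in (ii) holds for every estimator that is continuous at almost every matrix whose last $n-\nu$ rows vanish. This includes row-by-row PCR with $K$ components.

### 4.3 Regression Coefficients with Unequal Variances

Put $n_*=\min(n,\sqrt p)$ and $\kappa=p/\xi$.

**Theorem 3.** Under Assumptions 1 and 3, let $n,p\to\infty$ with $\log p=o(\kappa)$ and $\kappa=o(\sqrt{n_*})$. Then

$$\inf_{\hat\alpha_1,\dots,\hat\alpha_p}\ \sup_{\Sigma\in\mathcal F(\xi),\ T}\ \max_jE\,\mathcal E_j(\hat\alpha_j)=(1+o(1))\,r_{n,p}.$$

The estimators in Definition 2 attain this value.

Remarks.

1. **Factor strength.** The conditions hold if $n\ge\sqrt p$ and $\xi=p^a$ with $3/4<a<1$. Since $\xi$ is only a lower bound, the class contains models with pervasive factors.

2. **Dimension.** Corollary 3 of CCDS gives consistency of the interpolating coefficients only when $n/p\to0$. Here $n$ may be proportional to $p$, or much larger.

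### 4.4 Euclidean Error of the Rows

We turn to the loss used by CCDS. Let $\hat d_j$ be the ratio

$$p\,\|\hat\alpha_j^{(\bar N)}\|^2\Big/\sum_k\|\hat\alpha_k^{(\bar N)}\|^2,$$

clipped to $[\Gamma^{-1},\Gamma]$.

**Theorem 4.** Under Assumptions 1 and 3, suppose that $\mathcal F(\xi)$ is nonempty, $\bar N\ge C\log p$ and $\xi\ge C\min\{p/\sqrt{\bar N},(p/\bar N)^2\}$, with $C$ large enough. Then

$$\inf_{\hat\Theta}\ \sup_{\Sigma\in\mathcal F(\xi),\ T}E\max_j\|\hat\Theta_j-\Theta_j\|\asymp\sqrt{\frac{\log p}{\bar N}}+\frac1{\sqrt\xi}.$$

The rate is attained by $\operatorname{diag}(1/\hat d_j)$.

Remarks.

1. **The signal term.** In this range, no bound valid for all $T$ can omit the term $\bar\xi^{-1/2}$ that enters the rates of CCDS. A diagonal matrix is rate optimal for this loss, which is why the other theorems use weighted losses.

2. **The diagonal.** Corollary 6 of CCDS assumes $d_{2n}^2/\bar\xi\to0$, where $d_{2n}=\max_j\|A_{-j}a_j\|$. Since $d_{2n}^2\ge c\bar\xi\max_j\|a_j\|^2$, the loadings must then vanish, a possibility noted in their Appendix B. Theorem 4 allows loadings of constant size.

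### 4.5 Double Descent

The second descent of a single ridgeless estimator has a closed form. We scale $Q_n$ so that its diagonal entries average one.

**Corollary 2.** Under Assumptions 1 and 2, for $K+2\le n<p$ and every $T$,

$$\sup_{\Sigma\in\mathcal S_K}E\,L\Big(\frac p{p-n}Q_n,\Sigma\Big)=\frac n{p-n}+\frac{Kp}{(p-n)(n-K-1)}-\frac Kp .$$

If $K/n\to0$, this estimator is asymptotically minimax in Theorem 1 if and only if $Kp/n^2\to\infty$.

The largest portfolio in CCDS has $n=120$ and $p=200$. With $K=3$, the expression above is about $1.55$, while the minimax risk is below $0.21$.

## 5. Conclusion

In the Gaussian factor model with equal error variances and an unrestricted common temporal covariance, a combination of ridgeless estimators is exactly minimax for the weighted row loss. When $K=o(\min(n,p))$, its risk is at least $(\pi/2+o(1))\sqrt{K/p}$, however long the sample. Stationary dependence, different dynamics for factors and errors, and weaker factors than Theorems 3 and 4 allow remain open.

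## References

Atanasov, A., J. A. Zavatone-Veth and C. Pehlevan (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Bing, X., F. Bunea, S. Strimas-Mackey and M. Wegkamp (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. *J. Mach. Learn. Res.* 22.

Bunea, F., S. Strimas-Mackey and M. Wegkamp (2022). Interpolating predictors in high-dimensional factor regression. *J. Mach. Learn. Res.* 23.

Caner, M., A. Capponi, M. Daniele and M. Stojnic (2025). A non-asymptotic class of dense precision matrix estimators: complexity, signal, and double descent. arXiv:2507.04663.

Chang, J., Y. Ding, Z. Shi and B. Zhang (2026). Zero variance portfolio. arXiv:2602.19462.

Dickey, J. M. (1967). Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. *Ann. Math. Statist.* 38.

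Donoho, D., M. Gavish and I. Johnstone (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.

Gerard, D. and P. Hoff (2015). Equivariant minimax dominators of the MLE in the array normal model. *J. Multivariate Anal.* 137.

Halko, N., P.-G. Martinsson and J. Tropp (2011). Finding structure with randomness. *SIAM Rev.* 53.

Hoff, P. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* 152.

James, W. and C. Stein (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

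Maruyama, Y. and W. Strawderman (2018). A Gaussian sequence approach for proving minimaxity: a review. arXiv:1810.02088.

Onatski, A. and C. Wang (2021). Spurious factor analysis. *Econometrica* 89.

Stojnic, M. (2024). Precise analysis of ridge interpolators under heavy correlations: a Random Duality Theory view. arXiv:2406.09199.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.

# Appendix

Appendix A proves the theorems and corollaries. Appendix B contains the lemmas and tail inequalities, and does not rely on Appendix A.

By Lemma 1(ii), we take $T=I$ when analysing estimators built from ridgeless regressions. If $n<p$, we append unobserved independent rows to $Y^0$, so that $O_p=(q_1,\dots,q_p)$ is an orthogonal matrix. Its observed part is $O=(q_1,\dots,q_{\min(n,p)})$. For $\Sigma=I+AA'$, put

$$g_\Sigma(m)=E\operatorname{tr}(A'Q_mA),\qquad \beta_t=E\|A'q_t\|^2=g_\Sigma(t-1)-g_\Sigma(t),\qquad g_k(m)=\frac{k(p-m)}{m-k-1}.$$

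Let $\bar\beta_t=\beta_t$ for $t\le N$ and $\bar\beta_t=g_\Sigma(N)/(p-N)$ for $t>N$. For $K+2\le m\le N$, we have $g_K(m)=\sum_{t>m}b_t$. We write $[Z]_s=(E|Z|^s)^{1/s}$. The $l\times l$ Wishart law with $k$ degrees of freedom and scale $S$ is $W_l(k,S)$.

## Appendix A

**Proof of Theorem 1.**

**Step 1 (risk formula).** For $\Sigma=I+AA'$, expanding the loss gives

$$pL=\|\hat\Theta-I\|_F^2+\|\hat\Theta A\|_F^2-\operatorname{tr}(I-\Theta),\qquad 0\le\operatorname{tr}(I-\Theta)\le K.\tag{A.1}$$

We have $\hat\Theta(\gamma)=\sum_t\gamma_tq_tq_t'$ and $\hat\Theta(\gamma)^2=\sum_m(\gamma_{m+1}^2-\gamma_m^2)Q_m$. Hence

$$p\,EL=\sum_{t=1}^p(1-\gamma_t)^2+\sum_{m=1}^N(\gamma_{m+1}^2-\gamma_m^2)\,g_\Sigma(m)-\operatorname{tr}(I-\Theta).\tag{A.2}$$

**Step 2 (upper bound).** Take the weights in the theorem. They are nondecreasing because $b_t$ is nonincreasing, and only terms with $m\ge K+2$ occur in (A.2).

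The matrix $\Theta$ has $K$ free eigenvalues in $(0,1]$, and the others equal one. By Lemma B.3(i), (A.2) extends to a finite convex function of the free eigenvalues on $[0,1]^K$. It is therefore bounded by its largest value at a vertex.

At a vertex with $k$ zeros, $g_\Sigma(m)$ becomes $g_k(m)\le(k/K)g_K(m)$. With $\rho=k/K$, the value there is at most

$$\sum_t(1-\gamma_t)^2+\rho\Big(\sum_{t\ge K+3}\gamma_t^2b_t-K\Big)=\Phi(\rho_*)+(\rho-\rho_*)\Phi'(\rho_*)\le\Phi(\rho_*).$$

The equality uses $(1-\gamma_t)^2+\rho_*b_t\gamma_t^2=1-\gamma_t$. The inequality is the first-order condition for $\rho_*$.

**Step 3 (lower bound).** Fix $\rho\in(0,1]$ and $\xi>0$. Let $V$ be a uniformly distributed $p\times K$ matrix with orthonormal columns. Take $\Sigma=I+\xi VV'$ with probability $\rho$, and $\Sigma=I$ otherwise. By Lemma B.2,

$$\bar\Sigma:=E[\Sigma\mid O]=\sum_t(1+\rho\bar\beta_t)q_tq_t',$$

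where $\bar\beta_t$ is computed at $A'A=\xi I$. The expression $\operatorname{tr}(\hat\Theta\bar\Sigma\hat\Theta')-2\operatorname{tr}\hat\Theta$ has minimum $-\operatorname{tr}\bar\Sigma^{-1}$. So by Lemma B.1, $p$ times the minimax risk is at least

$$E\operatorname{tr}\Theta-\operatorname{tr}\bar\Sigma^{-1}\ \ge\ \sum_{t=1}^p\frac{\rho\bar\beta_t}{1+\rho\bar\beta_t}-\rho K .$$

Let $\xi\to\infty$. By Lemma B.3(i) and monotone convergence, $g_\Sigma(m)$ tends to $g_K(m)$ for $m\ge K+2$ and to infinity for $m\le K+1$. Thus $\bar\beta_t\to b_t$ for $t\ge K+3$. By Lemma B.3(iii), $\bar\beta_t\to\infty$ for $t\le K+2$. The bound tends to $\Phi(\rho)$, and we take the supremum over $\rho$. **Q.E.D.**

**Proof of Corollary 1.** We have $\Phi(1)\le\Phi(\rho_*)\le\Phi(1)+K$. With $a^2=K(p-K-1)$,

$$\Phi(1)=2+\sum_{s=1}^{N-K-2}\frac{a^2}{s(s+1)+a^2}+\frac{K(p-N)}{N-1}=a\arctan\frac Na+\frac{Kp}{N-1}+O(K).\tag{A.3}$$

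Replacing $N$ by $n$ matters only if $n\ge p$, and then changes the right side by $O(K)$. Finally, $a=(1+o(1))\sqrt{Kp}$ and $K=o(\sqrt{Kp})=o(p\,r_{n,p})$. **Q.E.D.**

**Proof of Corollary 2.** Apply (A.2) with $\gamma_t=0$ for $t\le n$ and $\gamma_t=p/(p-n)$ for $t>n$. At a vertex with $k$ zeros, the value is

$$\frac{np}{p-n}+k\Big(\frac{p^2}{(p-n)(n-k-1)}-1\Big).$$

This increases with $k$, and the value at $k=K$ is approached as the loadings grow. The formula follows.

The maximal risk is at least $(1-o(1))\sqrt{K/p}\,(x+1/x)$, with asymptotic equality if $n/p\to0$. Its ratio to $r_{n,p}$ therefore tends to one exactly when $x\to0$. **Q.E.D.**

**Proof of Theorem 2.**

**Step 1 (upper bounds).** Theorem 1 and (A.3) give the bound $C(K/n+\sqrt{K/p})$.

For $I-\hat P$, rescale $T$ so that $\operatorname{tr}T=\nu$ and $\|T\|\le1$. Since $\|Y(I-\hat P)\|\le\|U\|$, we have $\|FA'(I-\hat P)\|\le2\|U\|$. By (A.1),

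$$pL\le K+4\|U\|^2\operatorname{tr}(F'F)^{-1}.$$

By (T2), $E\|U\|^2\le Cp$. Write $F=T^{1/2}Z$ with $Z$ standard Gaussian. The function $\operatorname{tr}(Z'TZ)^{-1}$ is convex in $T$, and $T$ is a convex combination of projections of rank $\nu$. So (T5) gives $E\operatorname{tr}(F'F)^{-1}\le K/(\nu-K-1)$. By independence of $F$ and $U$, $EL\le CK/\nu$.

**Step 2 (a posterior bound).** Give $A$ independent $N(0,1)$ entries and reveal $F$. Suppose that $A$ is Gaussian given some information that determines $\hat\Theta$. Let $H$ be the conditional mean of $(A-\bar A)(A-\bar A)'$, where $\bar A$ is the conditional mean of $A$.

The variable $\|\hat\Theta A\|_F^2$ is then the squared norm of a Gaussian vector. Its mean is at least $\operatorname{tr}(\hat\Theta H\hat\Theta')$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half its mean with conditional probability at least $1/12$. On that event, (A.1) gives

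$$pL\ge\tfrac12\min_X\big\{\|X-I\|_F^2+\operatorname{tr}(XHX')\big\}-K=\tfrac12\operatorname{tr}[H(I+H)^{-1}]-K.\tag{A.4}$$

**Step 3 (independent observations).** Let $T=I$ and $K\le n\le p/16$. Given $(F,Y)$, we have $H=hI$ with

$$h=\operatorname{tr}(I+F'F)^{-1}\ge\frac{K^2}{K+\|F\|_F^2}.$$

By Markov's inequality, $h\ge K/(3n)$ with probability at least $1/2$. The right side of (A.4) is then at least $Kp/(16n)$. So every estimator has maximal risk at least $cK/n$.

**Step 4 (dependent observations).** Let $k=\lceil C_1\max(\nu,\sqrt{Kp})\rceil$. We choose $C_1$ large. We then choose the constant in the theorem so large that $k/p$ is as small as needed below. The claimed rate is of order $K/n+K/k$. If $n\le k$, Step 3 proves it, so assume $n>k$.

Draw $T^{-1}\sim W_n(n+k,I)$ independently of $A$. By (T5), $T\in\mathcal T_\nu$ with probability at least $0.99$. Put $l=p+K$ and $\tilde Y=[F,Y]$. The cross-sectional precision matrix of $\tilde Y$ is

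$$\tilde\Theta=\begin{pmatrix}I+A'A&-A'\\-A&I\end{pmatrix}.$$

Integrating out $T$, the density of $\tilde Y$ given $A$ is proportional to

$$\det(I+\tilde Y\tilde\Theta\tilde Y')^{-(n+l+k)/2}.$$

Alternatively, draw $\Omega\sim W_l(l+k,\tilde\Theta)$ and then $n$ independent rows from $N(0,\Omega^{-1})$. The Wishart integral now gives a density proportional to $\det(I+\tilde\Theta\tilde Y'\tilde Y)^{-(n+l+k)/2}$, which is the same function. This is Dickey's identity. We may therefore compute the law of $L$ in the second construction.

There, $\Omega$ is the Gram matrix of $[Z-XA,\ X]$, where $X$ and $Z$ are independent standard Gaussian matrices with $l+k$ rows. Reveal $X$ and $Z-XA$ as well. This is a Gaussian linear regression for the columns of $A$, so $H=K(I+X'X)^{-1}$ and

$$\operatorname{tr}[H(I+H)^{-1}]=K\operatorname{tr}\big(X'X+(K+1)I\big)^{-1}.$$

Since $X'X\sim W_p(p+K+k,I)$, (T5) shows that with probability at least $0.99$,

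$$\lambda_{\min}(X'X)\ge ck^2/p\ge K+1,\qquad \operatorname{tr}(X'X)^{-1}\ge cp/k .$$

By (A.4) and the smallness of $k/p$, we get $L\ge cK/k$ with probability at least $0.99/12$. In the first construction, this event and $\{T\in\mathcal T_\nu\}$ hold together with probability at least $0.07$. This proves (i).

**Step 5 (principal components).** Take $T=\operatorname{diag}(I_\nu,\varepsilon I_{n-\nu})\in\mathcal T_\nu$ and let $\varepsilon\to0$. Any estimator with the continuity property in Remark 2, including $I-\hat P$, converges almost surely to an estimator based on $\nu$ independent observations. Fatou's lemma and Step 3 show that its maximal risk is at least $cK/\nu$. **Q.E.D.**

**Proof of Theorem 3.** Note that $r_{n,p}\asymp1/n_*$ and $\xi/n_*\to\infty$.

**Step 1 (lower bound).** Let $D=I$ and $A=\sqrt\xi V$, with $V$ uniform. By (T4), the event $\mathcal G=\{\|A\|_\infty\le B\}$ fails with probability at most $2pKe^{-B^2\kappa/2}=o(p^{-4})$.

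Apply Lemma B.1 to the prior conditioned on $\mathcal G$, with loss $\tau_1^2\mathcal E_1=w'\Sigma w-\tau_1^2$, where $w=(1,-\hat\alpha_1')'$. On $\mathcal G$,

$$\tau_1^2\le1+2\|V'e_1\|^2=1+o(1),$$

so $E[\tau_1^2\mid\mathcal G]\le1+C/p$. We may assume $\|w\|^2\le1+\xi$, since otherwise $e_1$ has smaller loss. Then $w'\Sigma w\le(1+\xi)^2$, and removing the conditioning changes its mean by $o(1/p)$.

Under the unconditioned prior, let $\bar\Sigma=E[\Sigma\mid O]$. For any $w$ that is a function of $O$, Lemma B.2 and Jensen's inequality give

$$E\,w'\Sigma w\ge E\frac1{(\bar\Sigma^{-1})_{11}}\ge\frac p{\sum_t(1+\bar\beta_t)^{-1}}\ge1+\frac1p\sum_t\frac{\bar\beta_t}{1+\bar\beta_t}.\tag{A.5}$$

Fix $\varepsilon\in(0,1)$. Uniformly over $\varepsilon n_*\le m\le\sqrt{Kp}/\varepsilon$, Lemma B.3(ii) and (iii) give

$$g_\Sigma(m)\ge(1-o(1))\frac{Kp}m,\qquad \beta_{m+1}\ge(1-o(1))\frac{Kp}{m^2}.$$

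So the terms $t\le N$ of the last sum in (A.5) contribute at least

$$(1-o(1))\sqrt{Kp}\,\arctan\min(x,1/\varepsilon)-\varepsilon n_*-C.$$

If $x\le1/\varepsilon$, the terms $t>N$ contribute at least $(1-o(1))Kp/n$. If $x>1/\varepsilon$, then $1/x$ and $\arctan x-\arctan(1/\varepsilon)$ are both at most $\varepsilon$. In either case the sum is at least $(1-o(1)-C\varepsilon)\,p\,r_{n,p}$. Letting $\varepsilon\to0$ gives the lower bound.

**Step 2 (rescaling).** For the upper bound, fix $j$ and divide each outcome $k$ by $\sqrt{d_k}$. This leaves $\mathcal E_j$ unchanged, makes $D=I$, and changes $B$ and $\xi$ by constant factors. The weights in Definition 2 become $s_k/d_k$.

Let $1+\eta$ be the ratio of the largest of these weights to the smallest. Then $\eta$ is bounded and independent of column $j$ of $U$. Lemma B.5, applied without outcome $j$, gives

$$[\eta]_8\le C\eta_0,\qquad \eta_0=\sqrt{\log p/\bar N}+\kappa/\bar N .$$

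The assumptions imply $\eta_0^2\kappa\to0$.

The numbers $\omega_m=\gamma_{m+1}-\gamma_m$ form a probability distribution on $K+10\le m\le\bar N$. Summation by parts gives

$$\sum_m\omega_mm=\sum_{t\le\bar N}(1-\gamma_t)\le Cn_*,\qquad \sum_m\frac{\omega_m}m=\frac1{\bar N}+\sum_{t=2}^{\bar N}\frac{\gamma_t}{t(t-1)}\le\frac C{n_*}.\tag{A.6}$$

Call a random vector *negligible* if its $\Sigma$-norm is $o(n_*^{-1/2})$ in $L^2$, uniformly over $j$ and the class.

**Step 3 (the main term).** Let $\Delta=\hat\Theta(\gamma)-\Theta$. By Lemma B.3(i), $g_\Sigma\le g_K$. Also $b_t\le(1+C/t)Kp/t^2$ for $K+10<t\le\bar N$. So (A.2) gives

$$E\|\Sigma^{1/2}\Delta\|_F^2\le\sum_{t\le\bar N}\frac{Kp}{t^2+Kp}+g_K(\bar N)+C\le(1+o(1))\,p\,r_{n,p}.$$

The law of $\Delta$ is invariant under conjugation by orthogonal maps that fix the columns of $A$. Hence $E\|\Delta v\|_\Sigma^2$ is the same for all unit vectors $v$ orthogonal to those columns. This common value is at most $(1+o(1))\,p\,r_{n,p}/(p-K)$.

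The remaining component of $e_j$ is $v_0=A(A'A)^{-1}a_j$. We have $\|\Theta v_0\|_\Sigma\le\|v_0\|\le C\xi^{-1/2}$. With $\zeta_m$ as in Lemma B.4, $\|A'Q_mA\|\le\zeta_m^2$, so

$$\big[\|Q_mv_0\|_\Sigma\big]_2\le C\xi^{-1/2}+C[\zeta_m^2]_2/\xi\le C(\xi^{-1/2}+\kappa/m).$$

By (A.6) and $\kappa=o(\sqrt{n_*})$, $\Delta v_0$ is negligible. Therefore

$$E\|\Delta e_j\|_\Sigma^2\le(1+o(1))\,r_{n,p}.\tag{A.7}$$

**Step 4 (normalization).** Write $\hat\alpha$ and $w$ for $\hat\alpha_j^{(m)}$ and $w_j^{(m)}$, computed from the rescaled data. Lemma B.4 gives $[\|\hat\alpha\|]_s\le C_s\sqrt{(m+\kappa)/p}$ for each fixed $s$, and

$$\|w\|_\Sigma\le1+\|\hat\alpha\|+\|F_m^+\|\,\|u_{m,j}\|+\zeta_m\|\hat\alpha\| .$$

The right side has $L^4$ norm at most $C(1+\sqrt{\kappa/m})$. By Lemma 1, $\|w-Q_me_j\|_\Sigma\le\|\hat\alpha\|^2\|w\|_\Sigma$, and this has $L^2$ norm at most $C(m+\kappa^{3/2})/p$. By (A.6), $\sum_m\omega_mw_j^{(m)}-\hat\Theta(\gamma)e_j$ is negligible.

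The population counterpart of $w$ is $w^*=\Theta e_j/\Theta_{jj}$. It satisfies $\|w^*-\Theta e_j\|_\Sigma=(1-\Theta_{jj})\tau_j\le C/\xi$, so this difference is also negligible.

**Step 5 (estimated weights).** Let $W$ be the diagonal matrix of weights, scaled so that $I\preceq W\preceq(1+\eta)I$. Put $X=Y_{m,-j}$. For a response $z$, the weighted interpolator is $X^+z+Jz$, where $J$ is linear and $Jz\in\ker X$.

Both $X^+z$ and $W(X^+z+Jz)$ are orthogonal to $\ker X$. Hence

$$\|Jz\|^2\le(Jz)'WJz=-(Jz)'(W-I)X^+z,$$

which gives $\|Jz\|\le\eta\|X^+z\|$.

Take $z=F_ma_j+u_{m,j}$, and recall that $u_{m,j}$ is independent of $(J,F_m)$. By Lemma B.4 and Hölder's inequality,

$$E\|Jz\|_{\Sigma_{-j,-j}}^2\le E\,\eta^2\Big\{(1+\zeta_m^2)\|X^+F_ma_j\|^2+(m+K\zeta_m^2)\|X^+\|^2\Big\}\le C\eta_0^2\Big(\frac\kappa m+\frac mp\Big).$$

By (A.6) and $\eta_0^2\kappa\to0$, the effect of the weights is negligible. Combining this with Step 4, (A.7) and $\tau_j\ge1$ proves the upper bound. **Q.E.D.**

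**Proof of Theorem 4.**

**Step 1 (upper bound).** Lemma B.5, $\operatorname{tr}D=p$ and the clipping give

$$E\max_j|\hat d_j^{-1}-d_j^{-1}|\le C\Big(\sqrt{\frac{\log p}{\bar N}}+\frac p{\bar N\xi}\Big).$$

The condition on $\xi$ makes $p/(\bar N\xi)$ at most $\bar N^{-1/2}+\xi^{-1/2}$. By the Woodbury formula,

$$\|\Theta_j-e_j/d_j\|=\|D^{-1}A(I+A'D^{-1}A)^{-1}a_j\|/d_j\le C\xi^{-1/2}.$$

**Step 2 (the first term).** Fix an admissible $A$ and put $\delta=c\sqrt{\log p/\bar N}$. Consider the $p-1$ models

$$D=I+\delta(e_je_j'-e_1e_1'),\qquad j\ge2.$$

In the formula $\tau_j^2=d_j+a_j'(I+A_{-j}'D_{-j}^{-1}A_{-j})^{-1}a_j$, the last term varies by at most $C\delta/\xi$ across these models. Their precision matrices are therefore $c\delta$ apart in the loss.

The statistic $O$ is a function of $\min(n,p)\le3\bar N$ independent rows. Each row has Kullback–Leibler divergence at most $C\delta^2$ from $N(0,I+AA')$. Lemma B.1 and Fano's inequality give the lower bound $c\delta$.

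If $\kappa\le C_2\log p$, this also covers the term $\xi^{-1/2}$. So assume $\kappa>C_2\log p$, with $C_2$ chosen below.

**Step 3 (the loading space cannot be located).** Let $\Sigma=I+\xi VV'$, with $V$ uniform. We claim that every unit vector $\hat v$ that is a function of $O$ satisfies

$$P(\|V'\hat v\|>1/2)\le Ce^{-c_3\kappa}.\tag{A.8}$$

In the notation of Lemma B.2, write $V=RV_0$. Then $V'\hat v=\sum_tz_tV_0'q_t^0$, where the unit vector $z=O_p'\hat v$ is independent of the $q_t^0$. Condition on $z$, and let $m=\lfloor p/2\rfloor$.

By Lemma B.4, the sum over $t>m$ has norm at most $\zeta_m/\sqrt\xi\le1/4$, outside an event of probability $Ce^{-cp}$.

Now let $t\le m$ and let $v$ be a column of $V_0$. Given the earlier rows, $q_t^0=S^{1/2}g/\|S^{1/2}g\|$. Here $g$ is standard Gaussian on a space of dimension at least $p/2$, and $I\preceq S\preceq(1+\xi)I$ on that space. Thus $v'q_t^0$ is conditionally symmetric, with $|v'q_t^0|\le|v'S^{1/2}g|/\|g\|$.

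By (T4), its conditional moment generating function is at most $\exp(\lambda^2(1+\xi)/p)$. Iterating shows that $\sum_{t\le m}z_tv'q_t^0$ obeys the same bound. A Chernoff bound and a union bound over the $K$ columns prove (A.8).

**Step 4 (the second term).** For a small constant $\varepsilon$, let

$$\mathcal G=\{V_{11}^2\ge\varepsilon^2/\xi,\ \sqrt\xi\,\|V\|_\infty\le B\}.$$

Writing the first column of $V$ as a normalized Gaussian vector, we get

$$P(V_{11}^2\ge\varepsilon^2/\xi)\ge P(\chi_1^2\ge4\varepsilon^2\kappa)\,P(\chi_{p-1}^2\le2p)\ge ce^{-4\varepsilon^2\kappa}.$$

The second condition in $\mathcal G$ fails with probability at most $2pKe^{-B^2\kappa/2}$. Choose $8\varepsilon^2\le\min(1,c_3,B^2/2)$ and then $C_2$ large. Then $P(\mathcal G)$ is at least twice the bound in (A.8). Given $\mathcal G$, we therefore have $\|V'\hat v\|\le1/2$ with probability at least $1/2$.

Take $\hat v$ parallel to $e_1-\hat\Theta_1$. The vector

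$$e_1-\Theta_1=\frac\xi{1+\xi}VV'e_1$$

lies in the column space of $V$, and on $\mathcal G$ it has length at least $\varepsilon/(2\sqrt\xi)$. When $\|V'\hat v\|\le1/2$, its distance from the line through $\hat v$ is at least $\sqrt3/2$ times that length. Lemma B.1, with the prior conditioned on $\mathcal G$, gives the lower bound $c\xi^{-1/2}$. **Q.E.D.**

## Appendix B

**Proof of Lemma 1.** Almost surely $Y_{m,-j}$ has full row rank, so $w_j^{(m)}$ is the shortest vector $w\in\ker Y_m$ with $j$-th entry one. Every such $w$ satisfies $1=w'Q_me_j\le\|w\|\,\|Q_me_j\|$, with equality exactly when $w$ is proportional to $Q_me_j$. This gives (i). Part (ii) holds because $M$ is lower triangular with positive diagonal. **Q.E.D.**

**Lemma B.1.** Let $\Sigma$ have a prior supported on a compact set of positive definite matrices. Let $\ell(\delta,\Sigma)\ge0$ be continuous and tend to infinity as $\|\delta\|\to\infty$, uniformly on that set. Then every estimator $\hat\delta$ satisfies

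$$\sup_TE\,\ell(\hat\delta(Y),\Sigma)\ge\inf_{\delta(\cdot)}E\,\ell(\delta(O),\Sigma),$$

where both expectations include the prior.

*Proof.* Actions outside a large ball are dominated by a fixed action, so we may assume that the loss is bounded. Write $Y^0=G\bar O'$. Here $G$ is $n\times n$ and lower triangular with positive diagonal, and $\bar O$ is $O$, padded with zero columns if $n>p$.

For $k\ge1$, draw a lower triangular $M$, independently of $(\Sigma,Y^0)$, with independent entries such that

$$\log M_{ts}\ \text{is uniform on}\ [\,2(t-s)k,\ (2(t-s)+1)k\,],\qquad s\le t .$$

For fixed $G$,

$$(MG)_{ts}=G_{ss}M_{ts}+\sum_{s<i\le t}M_{ti}G_{is}.$$

Condition on the entries to the right of position $s$ in row $t$. It makes no difference whether these are entries of $M$ or of $MG$. The last sum is then a constant, of size $O(e^{-k})$ times the smallest possible value of $M_{ts}$. Multiplication by $G_{ss}$ shifts $\log M_{ts}$ by a fixed amount, while its range has length $k$. So the conditional law of $(MG)_{ts}$ is within $O(1/k)$ of the law of $M_{ts}$ in total variation.

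It follows that the laws of $MG$ and $M$ are $o(1)$ apart as $k\to\infty$. By dominated convergence,

$$E\,\ell(\hat\delta(MG\bar O'),\Sigma)=E\,\ell(\hat\delta(M\bar O'),\Sigma)+o(1).$$

The left side is an average of risks over $T=MM'$. On the right, $M$ is independent of $(O,\Sigma)$, so the rule is a randomized function of $O$. **Q.E.D.**

**Lemma B.2.** Let $\Sigma=R\Sigma_0R'$, where $R$ is a uniform orthogonal matrix independent of a bounded, possibly random, $\Sigma_0\in\mathcal S_K$. We can write $O_p=RO^0$, where $O^0=(q_t^0)$ is the Gram–Schmidt basis of a sample from $N(0,\Sigma_0)$. Then $O_p$ is uniform and independent of $(O^0,\Sigma_0)$, and

$$E[\Sigma\mid O]=\sum_t(1+E\bar\beta_t)\,q_tq_t',$$

where $\bar\beta_t$ is computed at $\Sigma_0$.

*Proof.* Gram–Schmidt orthonormalization commutes with orthogonal maps, and $RO^0$ is uniform given $(O^0,\Sigma_0)$. This gives the first claims.

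Next, $\Sigma=O_p\,[(O^0)'\Sigma_0O^0]\,O_p'$. Changing the sign of row $t$ of the sample changes the sign of $q_t^0$ only. The bracket therefore has a diagonal mean, with entries $1+E\beta_t$. Given $O$, the unobserved columns of $O_p$ form a uniform basis of the orthogonal complement. This averages the entries with $t>N$. **Q.E.D.**

**Lemma B.3.** Let $\Sigma\in\mathcal S_K$ and $0\le m<p$.

(i) For a standard Gaussian $p\times(p-m)$ matrix $Z$,

$$g_\Sigma(m)=E\operatorname{tr}[(Z'\Theta Z)^{-1}Z'Z]-(p-m).$$

The right side depends only on the eigenvalues of $\Theta$, and is convex and nonincreasing in $\Theta$. At $\Theta=\operatorname{diag}(0_k,I_{p-k})$, it equals $g_k(m)$ if $m\ge k+2$. It is infinite there if $k\ge1$ and $m\le k+1$.

(ii) If $A'A=\xi I$ and $m\le p-K-2$, then

$$g_\Sigma(m)\ge K\xi\Big(1+\frac{(1+\xi)m}{p-K-m-1}\Big)^{-1}.$$

(iii) $\beta_{m+1}\ge\psi(g_\Sigma(m))$, where $\psi(s)=s^2/\{K(p+2+3s)\}$ is increasing and convex on $[0,\infty)$.

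*Proof.* (i) The null space of $Y_m^0$ is distributed as the column space of $\Theta^{1/2}Z$. So $Q_m$ is distributed as $\Theta^{1/2}Z(Z'\Theta Z)^{-1}Z'\Theta^{1/2}$. Taking the trace against $\Sigma$ gives the formula. Convexity and monotonicity follow from those of the matrix inverse.

For the boundary value, split $Z$ into its first $k$ rows $Z_1$ and the rest $Z_2$. The right side becomes $E\operatorname{tr}[(Z_2'Z_2)^{-1}Z_1'Z_1]$, which (T5) evaluates when $m\ge k$. If $m<k$, then $Z_2'Z_2$ is singular, and the trace diverges almost surely as $\Theta$ approaches the boundary point.

(ii) In an eigenbasis of $\Sigma$, $Y_m^0=[\sqrt{1+\xi}\,G_1,\ G_2]$ with standard Gaussian blocks. By the Woodbury formula, up to a rotation of the factors,

$$A'Q_mA=\xi\big(I+(1+\xi)G_1'(G_2G_2')^{-1}G_1\big)^{-1}.$$

Apply Jensen's inequality and (T5).

(iii) Condition on $Q_m$. Let $\lambda_i$ be the eigenvalues of $Q_mAA'Q_m$ on the range of $Q_m$, and let $S$ be their sum. At most $K$ of them are nonzero. With independent standard normal $z_i$,

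$$\|A'q_{m+1}\|^2=\sum_i\lambda_i(1+\lambda_i)\frac{z_i^2}{\Lambda},\qquad \Lambda=\sum_i(1+\lambda_i)z_i^2 .$$

By the Cauchy–Schwarz inequality, $E[z_i^2/\Lambda]\ge1/E[z_i^2\Lambda]\ge1/(p+2+3S)$. Since $\sum_i\lambda_i^2\ge S^2/K$, the conditional mean is at least $\psi(S)$. Jensen's inequality finishes the proof. **Q.E.D.**

**Lemma B.4.** Let $T=I$ and let Assumption 3 hold, without the condition on $\operatorname{tr}D$. Suppose $\xi\ge2KB^2$, $p$ is large and $K+10\le m\le2p/3$. Put $X=Y_{m,-j}$ and $\zeta_m=\|F_m^+\|\,\|U_m\|$.

(i) If $Y_mv=0$, then $A'v=-F_m^+U_mv$, so $\|A'v\|\le\zeta_m\|v\|$.

(ii) $\|X^+F_ma_j\|\le C\xi^{-1/2}(1+\|X^+\|\,\|U_m\|)$.

(iii) The variables $p^{-1/2}\|U_m\|$ and $p^{1/2}\|X^+\|$ are bounded in each fixed $L^s$. Together with $\zeta_{\lfloor p/2\rfloor}$, they are at most $C$ outside an event of probability $Ce^{-cp}$. Also $[\|F_m^+\|]_8\le Cm^{-1/2}$ and $[\zeta_m]_8\le C\sqrt{p/m}$.

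*Proof.* Part (i) follows from $F_m^+F_m=I$. For (ii), put $v=A_{-j}(A_{-j}'A_{-j})^{-1}a_j$. Then $\|v\|\le C\xi^{-1/2}$ and $F_ma_j=(X-U_{m,-j})v$. Part (iii) follows from (T1), (T2) and $\Sigma_{-j,-j}\succeq\Gamma^{-1}I$. **Q.E.D.**

**Lemma B.5.** In the setting of Lemma B.4, let $m\ge C\log p$ and $\theta=\operatorname{tr}(Y_mY_m')^{-1}$. With probability at least $1-p^{-4}$,

$$\max_j\Big|\frac{\|\hat\alpha_j^{(m)}\|^2}\theta-d_j\Big|\le C\Big(\sqrt{\frac{\log p}m}+\frac p{m\xi}\Big).$$

*Proof.* Let $S=(XX')^{-1}$, $f=F_ma_j$ and $u=u_{m,j}$. Then $\|\hat\alpha_j^{(m)}\|^2=(f+u)'S(f+u)$, and $u$ is independent of $(S,f)$. The following bounds hold for all $j$ with the stated probability.

By Lemma B.4, $\|S\|\le C/p$ and $f'Sf\le C/\xi$. By (T3) and the Gaussian tail bound,

$$|u'Su-d_j\operatorname{tr}S|\le\frac{C\sqrt{m\log p}}p,\qquad |f'Su|\le C\sqrt{\frac{\log p}{p\xi}}\le C\Big(\frac{\log p}p+\frac1\xi\Big).$$

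The matrix $S-(Y_mY_m')^{-1}$ has rank one and lies between $0$ and $S$. Hence $|\operatorname{tr}S-\theta|\le C/p$. All but $K$ singular values of $Y_m$ are at most $\|U_m\|$, so $\theta\ge cm/p$. Dividing the error bounds by $\theta$ gives the result. **Q.E.D.**

**Tail Inequalities.** Below, $Z$ and $z$ are standard Gaussian.

**(T1)** If $Z$ is $l\times(l+k)$ with $k\ge4$, then for $s\ge1$,

$$P\big(\|Z^+\|\ge se\sqrt{l+k}/(k+1)\big)\le s^{-(k+1)}$$

(Halko et al., 2011, Proposition 10.4).

**(T2)** If $Z$ has $p$ columns and $M$ is fixed, then for $s>0$,

$$P\big(\|MZ\|>\|M\|_F+(\sqrt p+s)\|M\|\big)\le e^{-s^2/2}$$

(Halko et al., 2011, Propositions 10.1 and 10.3).

**(T3)** For $S\succeq0$ and $s>0$,

$$P\big(|z'Sz-\operatorname{tr}S|>2\|S\|_F\sqrt s+2\|S\|s\big)\le2e^{-s}$$

(Laurent and Massart, 2000, Lemma 1).

**(T4)** A coordinate $u$ of a uniform unit vector in $\mathbb R^l$ satisfies $Ee^{\lambda u}\le e^{\lambda^2/(2l)}$. Indeed, $u$ is symmetric and its even moments are at most those of $N(0,1/l)$.

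**(T5)** If $S\sim W_l(l+k,I)$, then $1/(S^{-1})_{ii}\sim\chi^2_{k+1}$. Moreover, $ES^{-1}=I/(k-1)$ for $k\ge2$, and $E\operatorname{tr}S^{-1}=\infty$ for $k=0,1$. If $4\le k\le l$, then with probability at least $0.99$,

$$\|S^{-1}\|\le Cl/k^2\qquad\text{and}\qquad\operatorname{tr}S^{-1}\ge cl/k .$$

The first bound follows from (T1). The second follows from Markov's inequality and $\operatorname{tr}S^{-1}\ge l^2/\sum_i\{1/(S^{-1})_{ii}\}$.
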